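\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}

\title{On the steady-state behavior of\\ analytic differentially passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially passive system with an excess of output passivity is known to act as a filter: along bounded solutions, its output forgets the initial state. The paper determines what happens with no excess, for real analytic systems with a uniform supply rate and a storage given by a complete analytic Riemannian or Finsler metric. For every bounded, uniformly continuous input that admits a bounded solution, the difference of two outputs converges to a free response of a lossless linear time-invariant system that does not depend on the input. The output, or the state, forgets the initial condition for all such inputs as soon as it does so for one. For Riemannian storages, this gives a necessary and sufficient condition for a feedback loop to be a filter, when one component has no feedthrough. Examples show that analyticity, uniformity, completeness, and boundedness of solutions cannot be dropped.
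\end{abstract}

\section{Introduction}

Dissipativity \citep{W72} derives the stability of open systems and of their interconnections from an energy balance. Regulation, observer design, and entrainment require more, namely that solutions driven by the same input approach each other. Contraction analysis \citep{LS98,FS14} studies this question through the linearized dynamics. Differential dissipativity, introduced by \citet{FS13} and \citet{vdS13}, joins the two viewpoints by imposing an energy balance on the linearization along every solution.

Two results of \citet{FS13} describe the solutions of a differentially passive system. Their Theorem~1 gives incremental stability, with no convergence. Their Theorem~4 shows that the outputs of bounded solutions converge to each other if the system has an \emph{excess} of output passivity. An excess asks that every variation visible at the output be dissipated at once. It fails already for a circuit with a capacitor at the port and a resistor further inside (Example~\ref{ex:circuit}).

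For linear systems, superposition fills the gap between these results. The difference of two outputs is a free response. It does not depend on the input and, by passivity, it tends to an undamped oscillation. For nonlinear systems, the behavior under one input says little about the behavior under another. Even global exponential stability of the unforced system does not imply entrainment \citep{DS23}.

Subsequent work has clarified the geometry of differential passivity \citep{FSS13} and its relation to incremental passivity \citep{SCF22,VKHT23,KB24}. Convergence under time-varying inputs has been obtained from additional strictness, such as strict contraction at a point of a given periodic solution \citep{C19}, or sector conditions for Lur'e systems \citep{G24}. The closest results without strictness concern a single constant or periodic input. Nonexpansive semigroups act isometrically on their limit sets \citep{DS73}. Solutions of periodically forced monotone equations in $\R^n$ that are bounded on the whole line are quasi-periodic \citep{HO90}. The limit sets of an autonomous system that is nonexpansive in a strictly convex norm are those of a linear system \citep{DS24}. For autonomous analytic systems and polyhedral norms, they are equilibria \citep{JCB22,DS24}. These results do not compare the steady states produced by different inputs.

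The present paper makes that comparison. We consider analytic, uniformly differentially passive systems whose storage is a complete analytic Finsler metric, and which have a bounded solution for some bounded, uniformly continuous input. The storage may depend on the state, and the input may enter nonlinearly. We construct one submanifold of initial states that \emph{every} input transports isometrically. On it, differences of outputs are exactly the free responses of a fixed lossless linear system. For every bounded, uniformly continuous input with a bounded solution, all solutions converge to solutions issued from that submanifold. Within this class, the excess of passivity is thus replaced by a necessary and sufficient condition: the system is a filter if and only if it is a filter for one input.

The main difficulty is that the submanifold may be curved and noncompact, and its geodesics need not minimize distance. It is resolved by a rigidity lemma (Lemma~\ref{lem:rigid}), in which the passivity inequality telescopes along a chain of preimages.

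Section~\ref{sec:setting} fixes the class of systems. The main theorem is in Section~\ref{sec:main}, and it is applied to feedback loops in Section~\ref{sec:feedback}. Examples are in Section~\ref{sec:examples}. All proofs are collected in the appendix.

\medskip
{\small\noindent\textbf{Notation.}
$T\M$ is the tangent bundle of a manifold $\M$. Manifolds have no boundary, and analytic means real analytic. A map between metric spaces is \emph{nonexpansive} if it is $1$-Lipschitz, and \emph{isometric} if it preserves distances. The shift of a signal is $(\theta_\tau u)(t):=u(\tau+t)$. A \emph{trigonometric polynomial} is a finite sum of terms $\alpha\cos\omega t+\beta\sin\omega t$, with vector coefficients and arbitrary $\omega\in\R$. A trigonometric polynomial that tends to zero as $t\to\infty$ vanishes identically.\par}

\section{Analytic differentially passive systems}
\label{sec:setting}

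Consider the system $\Sigma$ given by
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x,u),\qquad x\in\M,\quad u,y\in\R^m .
\end{equation}
In coordinates, its displacement dynamics are
\begin{equation}\label{eq:dsys}
\dot{\delta x}=\partial_xf\,\delta x+\partial_uf\,\delta u,\qquad
\delta y=\partial_xh\,\delta x+\partial_uh\,\delta u .
\end{equation}
The following three assumptions hold throughout, unless stated otherwise.

\begin{assumption}\label{as:1}
$\M$ is a connected analytic manifold, and $f$ and $h$ are analytic.
\end{assumption}

\begin{assumption}\label{as:2}
The differential storage $S:T\M\to\R_{\ge0}$ satisfies $S(x,\lambda\delta x)=\lambda^2S(x,\delta x)$ for all $\lambda\in\R$. For $\delta x\ne0$ it is positive and analytic, and its Hessian in $\delta x$ is positive definite. The distance $d$ induced by the Finsler metric $|\delta x|_x:=\sqrt{2S(x,\delta x)}$ is complete.
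\end{assumption}

\begin{assumption}\label{as:3}
$\Sigma$ is uniformly differentially passive. That is, for all $(x,\delta x,u,\delta u)$, the derivative of $S$ along \eqref{eq:sys}, \eqref{eq:dsys} satisfies
\begin{equation}\label{eq:dp}
\dot S\le\delta y^T\delta u .
\end{equation}
\end{assumption}

The storage is \emph{Riemannian} if it is quadratic in $\delta x$. For instance, Assumption~\ref{as:2} holds on $\R^n$ for $S=\frac12\delta x^TP(x)\delta x$ with $P$ analytic and $P(x)\ge\varepsilon I$, $\varepsilon>0$. A constant weight in the supply rate can be absorbed in the output.

An \emph{input} is a measurable, locally bounded function $u:\R_{\ge0}\to\R^m$. We write $\varphi^u_t(p)$ and $y^u_p(t)$ for the state and the output at time $t$ from the initial state $p$. By Lemma~\ref{lem:inc}, they are defined for all $t\ge0$, and $\varphi_t^u$ is nonexpansive. In particular, if one solution is bounded under a given input, all are.

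\begin{definition}\label{def:adm}
An input is \emph{regular} if it is bounded and uniformly continuous. If $f$ is affine in $u$, and $h$ is the sum of a function of $x$ and a function of $u$, every bounded input is called regular. An input is \emph{admissible} if it is regular and admits a bounded solution.
\end{definition}

\begin{definition}
$\Sigma$ is \emph{output forgetting} under $u$ if $y^u_p(t)-y^u_q(t)\to0$ as $t\to\infty$ for all $p,q\in\M$. It is \emph{state forgetting} under $u$ if $d(\varphi^u_t(p),\varphi^u_t(q))\to0$ for all $p,q\in\M$.
\end{definition}

\section{Steady states without excess of passivity}
\label{sec:main}

The main theorem identifies the part of the initial condition that is never forgotten.

\begin{theorem}\label{thm:main}
Let $\Sigma$ satisfy Assumptions~\ref{as:1}--\ref{as:3} and have at least one admissible input. Then there exist a closed, connected, totally geodesic $C^1$ submanifold $\cC\subseteq\M$, an integer $0\le\nu\le\dim\cC$, an observable pair $(H,\Omega)\in\R^{m\times\nu}\times\R^{\nu\times\nu}$ with $\Omega^T=-\Omega$, and a surjective map $\pi:\cC\to\R^\nu$, with the following properties.
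\begin{itemize}
\item[(a)] For every input $u$, all $p,q\in\cC$, and all $t\ge0$,
\begin{align}
d(\varphi^u_t(p),\varphi^u_t(q))&=d(p,q),\label{eq:iso}\\
y^u_p(t)-y^u_q(t)&=He^{\Omega t}\bigl(\pi(p)-\pi(q)\bigr).\label{eq:lin}
\end{align}
\item[(b)] For every admissible input $u$ and every $x\in\M$, there is a unique $\rho_u(x)\in\cC$ such that
\[
\lim_{t\to\infty}d\bigl(\varphi^u_t(x),\varphi^u_t(\rho_u(x))\bigr)=0 .
\]
Moreover, for all $x_1,x_2\in\M$ and $\xi:=\pi(\rho_u(x_1))-\pi(\rho_u(x_2))$,
\begin{equation}\label{eq:asym}
\lim_{t\to\infty}\bigl|y^u_{x_1}(t)-y^u_{x_2}(t)-He^{\Omega t}\xi\bigr|=0 .
\end{equation}
\end{itemize}
\end{theorem}

The set $\cC$ is not invariant in general. The input moves it through $\M$ without changing the distances between its points. We call
\[
\cL:=\{t\mapsto He^{\Omega t}\xi\mid\xi\in\R^\nu\}
\]
the space of \emph{residual outputs}. These are the free responses of the lossless system $\dot\xi=\Omega\xi+H^Tu$, $y=H\xi$. By \eqref{eq:lin} and \eqref{eq:asym}, for any admissible input, $\cL$ is exactly the set of trigonometric polynomials that are differences of two outputs. Hence $\cL$ is determined by $\Sigma$.

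The next theorem is the resulting characterization of filters.

\begin{theorem}\label{thm:filter}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] $\Sigma$ is output forgetting under every admissible input if and only if it is output forgetting under one input, if and only if $\nu=0$.
\item[(ii)] $\Sigma$ is state forgetting under every admissible input if and only if it is state forgetting under one input, if and only if $\cC$ is a point.
\item[(iii)] Let $f(x^*,u^*)=0$. The conditions in (i) hold if all free output responses of the linearization at $(x^*,u^*)$ tend to zero. The conditions in (ii) hold if and only if $x^*$ is locally attractive under the constant input $u^*$.
\item[(iv)] Let $u$ be admissible and $T$-periodic. Under the conditions in (i), all outputs converge to one $T$-periodic output. Under those in (ii), all solutions converge to one $T$-periodic solution.
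\end{itemize}
\end{theorem}

Thus one Hurwitz Jacobian, at one operating point, guarantees that all solutions converge to each other under admissible inputs of any size.

\begin{remark}
Suppose that $\Sigma$ has an excess of passivity, $\dot S\le\delta y^T\delta u-\varepsilon|\delta y|^2$ with $\varepsilon>0$. Integrating along a geodesic of initial states shows that differences of outputs under a common input are square integrable. Hence $\nu=0$. Under our assumptions, Theorem~4 of \citet{FS13} is therefore a special case of Theorem~\ref{thm:filter}(i). That theorem also covers nonanalytic systems and state-dependent supply rates. Example~\ref{ex:sharp} shows that Theorem~\ref{thm:filter} is false for both classes.
\end{remark}

\begin{remark}
The conclusions on the state extend beyond passivity. Replace \eqref{eq:dp} by
\[
\dot S\le\delta y^TQ_1\delta y+\delta y^TQ_2\delta u+\delta u^TQ_3\delta u ,
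\]
with constant matrices, $Q_1\le0$, and $Q_3$ symmetric. Then \eqref{eq:dp} holds for the output $Q_2^Ty+Q_3u$, so Theorems~\ref{thm:main} and~\ref{thm:filter} apply with that output. This includes the gain supply rate $\gamma^2|\delta u|^2-|\delta y|^2$.
\end{remark}

\section{Feedback interconnections}
\label{sec:feedback}

Uniform differential passivity is preserved by the interconnection
\begin{equation}\label{eq:loop}
u_1=-y_2+v_1,\qquad u_2=y_1+v_2
\end{equation}
\citep[Theorem~2]{FS13}. We now express the residual outputs of the loop in terms of its components. What matters is the set of oscillations for which a component obeys superposition exactly.

\begin{definition}
The \emph{superposition set} $\cB(\Sigma)$ consists of the pairs $(b,a)$ of trigonometric polynomials for which there are $p,q\in\M$ such that $y_p^{u+b}=y_q^u+a$ for every input $u$.
\end{definition}

\begin{theorem}\label{thm:loop}
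Let $\Sigma_1$ and $\Sigma_2$ satisfy Assumptions~\ref{as:1}--\ref{as:3} with Riemannian storages, and let the output map of $\Sigma_1$ be independent of $u_1$. Suppose that the loop \eqref{eq:loop}, with input $(v_1,v_2)$ and output $(y_1,y_2)$, has an admissible input. Then Theorems~\ref{thm:main} and~\ref{thm:filter} apply to the loop, and its residual outputs are
\begin{equation}\label{eq:Lloop}
\cL=\{(a_1,a_2)\mid(-a_2,a_1)\in\cB(\Sigma_1),\ (a_1,a_2)\in\cB(\Sigma_2)\}.
\end{equation}
In particular, the loop is output forgetting under every admissible input if and only if this set is $\{0\}$.
\end{theorem}

A component whose superposition set is $\{(0,0)\}$ therefore makes every such loop output forgetting, even if the other component is lossless.

\section{Examples}
\label{sec:examples}

The first two examples illustrate the theorems. The third shows the role of the hypotheses.

\begin{example}[Nonlinear RLC circuit]\label{ex:circuit}
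A current $u$ feeds a unit capacitor, in parallel with a branch made of a unit inductor and a resistor:
\[
\dot x_1=-x_2+u,\qquad\dot x_2=x_1-\mu(x_2),\qquad y=x_1 .
\]
Let $\mu$ be analytic, nondecreasing, and nonconstant. Then \eqref{eq:dp} holds with $S=\frac12|\delta x|^2$. Choose $u^*$ with $R:=\mu'(u^*)>0$. The linearization at the corresponding equilibrium has admittance $s+1/(s+R)$, whose real part on the imaginary axis tends to zero at high frequency. So there is no excess of output passivity. The Jacobian is Hurwitz, however, so the circuit is state forgetting under every bounded input with a bounded solution. If a parallel LC tank is connected in series with the port, the residual outputs are the oscillations of the tank, and $\nu=2$.
\end{example}

\begin{example}[Open gradient systems]
Let $\M$ be a connected, complete, analytic Riemannian manifold, and let $K$ be an analytic Killing field. Let $V(x,u)$ be analytic, geodesically convex in $x$, and concave in $u$. Consider the following variant of the gradient systems of \citet{FSS13}:
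\[
\dot x=K(x)-\operatorname{grad}_xV(x,u),\qquad y=-\partial_uV(x,u)^T .
\]
For $S=\frac12|\delta x|_x^2$, the mixed derivatives cancel and
\[
\delta y^T\delta u-\dot S=\operatorname{Hess}_xV(\delta x,\delta x)-\delta u^T\partial_{uu}V\,\delta u\ge0 .
\]
One locally attractive equilibrium thus implies state forgetting under every admissible input. No strict convexity and no curvature bound is required.
\end{example}

\begin{example}[The hypotheses cannot be dropped]\label{ex:sharp}
In all four cases $S=\frac12|\delta x|^2$.

\emph{Analyticity.} Let $\dot x=-\mu(x)+u$, $y=x$, where $\mu$ is $C^\infty$ and nondecreasing, $\mu(0)=0$, $\mu'(0)>0$, and $\mu=1$ on $[1,2]$. Then \eqref{eq:dp} holds. For $u=0$ all solutions tend to zero. For $u=1$ every point of $[1,2]$ is an equilibrium.

\emph{Uniformity.} Let $\dot x=u-u^2x$, $y=u+\arctan x$. Then
\[
\dot S=\delta x\,\delta u+x^2\delta u^2-(u\,\delta x+x\,\delta u)^2\le(1+x^2)\,\delta y\,\delta u ,
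\]
so the system is differentially passive with a state-dependent supply rate. For $u=1$ all solutions tend to $1$. For $u=0$ all points are equilibria, with distinct outputs.

\emph{Completeness.} On $\R\times(-1,1)$, the function $V=x_1^2/(1-x_2^2)$ is convex. Hence $\dot x=-\nabla V+(u,0)^T$, $y=x_1$, satisfies \eqref{eq:dp}. It is forward complete because $|x_2|$ does not increase. For $u=2$, $x_1$ has a positive limit, which forces $x_2\to0$, so all solutions tend to $(1,0)$. For $u=0$ all points $(0,x_2)$ are equilibria.

\emph{Boundedness of solutions.} The system $\dot x=-\tanh x+u$, $y=x$, satisfies Assumptions~\ref{as:1}--\ref{as:3} and is state forgetting for $u=0$. For $u=2$ the solutions are unbounded, and
\[
\frac{\delta x(t)}{\delta x(0)}=\frac{2-\tanh x(t)}{2-\tanh x(0)}\ge\frac13 .
\]
So distinct outputs do not approach each other.
\end{example}

\section{Conclusions}

For analytic, uniformly differentially passive systems with a complete analytic storage, the asymptotic effect of the initial condition has the same description for all admissible inputs. It is carried by one isometrically transported submanifold, and it appears at the output through one lossless linear system. Convergence of such a system can therefore be decided from a single input. Semidefinite storages and rates of convergence are not addressed here.

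\appendix
\section{Proofs}

\subsection{Preliminaries}

We use the following consequences of Assumption~\ref{as:2} \citep[Chapters 5 and 6]{BCS00}. Closed bounded sets are compact. Geodesics, parameterized with constant speed, are defined on $\R$, and their short segments minimize distance. Any two points are joined by a minimizing geodesic. A curve with $d(\gamma(s),\gamma(s'))=\ell|s-s'|$ is a geodesic. The map $\exp_p$ has identity differential at $0$, and it is a $C^1$ diffeomorphism from each small ball of $T_p\M$ onto the metric ball of the same radius. In a chart, geodesics solve $\ddot\gamma=G(\gamma,\dot\gamma)$, where $G$ is homogeneous of degree two in $\dot\gamma$ and analytic for $\dot\gamma\ne0$. In particular, geodesics are analytic curves. Since $S$ is even, $s\mapsto\exp_p(sv)$ is a geodesic on all of $\R$.

The first lemma is the known passage from differential to incremental passivity; see \citet{VKHT23} and \citet{KB24}. We include a proof for our setting.

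\begin{lemma}\label{lem:inc}
Solutions exist for all $t\ge0$. For all inputs $u,u'$, all $p,q\in\M$, and all $T\ge0$,
\begin{equation}\label{eq:inc}
d\bigl(\varphi^u_T(p),\varphi^{u'}_T(q)\bigr)^2\le d(p,q)^2+2\int_0^T(y^u_p-y^{u'}_q)^T(u-u')\,dt .
\end{equation}
\end{lemma}

\begin{proof}
For a constant input $c$, $\delta x=\dot x$ solves \eqref{eq:dsys} with $\delta u=0$, so $|\dot x|_x$ does not increase. By completeness, $\varphi^c_t$ is defined for all $t\ge0$. By \eqref{eq:dp} it does not increase lengths. Now let $x(\cdot)$ be a solution under any input $u$, and fix $z\in\M$. For almost every $t$, with $c=u(t)$,
\[
d(x(t+\varepsilon),z)\le d\bigl(x(t+\varepsilon),\varphi^c_\varepsilon(x(t))\bigr)+d(x(t),z)+\varepsilon|f(z,c)|_z ,
\]
and the first term on the right is $o(\varepsilon)$. Hence
\begin{equation}\label{eq:growth}
\tfrac{d}{dt}d(x(t),z)\le|f(z,u(t))|_z
\end{equation}
almost everywhere, which excludes finite escape.

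Let $\gamma:[0,1]\to\M$ be a minimizing geodesic from $q$ to $p$. Let $x(t,s)$, $y(t,s)$ be the state and output from $\gamma(s)$ under $u'+s(u-u')$. Their derivatives in $s$ solve \eqref{eq:dsys} with $\delta u=u-u'$. Integrate \eqref{eq:dp} over $[0,T]\times[0,1]$. The energy $\int_0^12S\,ds$ equals $d(p,q)^2$ at time $0$, and it is at least the left side of \eqref{eq:inc} at time $T$.
\end{proof}

Each map $\varphi^u_t$ is analytic, since locally the Picard iterates for a holomorphic extension of $f$ converge uniformly.

The \emph{hull} $\cH$ of a regular input $u$ is the closure of $\{\theta_\tau u\mid\tau\ge0\}$. We use locally uniform convergence in the first case of Definition~\ref{def:adm}, and the weak-$*$ topology of $L^\infty$ in the affine case. The hull is compact and metrizable, and it consists of regular inputs. For $v\in\cH$, the maps
\begin{equation}\label{eq:cont}
(t,v)\mapsto\theta_tv,\qquad(t,v,p)\mapsto\varphi^v_t(p),\qquad(t,v,p,q)\mapsto y^v_p(t)-y^v_q(t)
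\end{equation}
are continuous. In the first case this is ordinary continuous dependence. In the affine case, \eqref{eq:growth} makes solutions locally equibounded and equi-Lipschitz, and weak-$*$ limits pass through the integral equation. The difference of outputs then depends only on the states.

\subsection{The limit manifold of a recurrent input}

Call $(w,r)$ a \emph{steady pair} if $w$ is an admissible input, $r:\M\to\M$ satisfies $r\circ r=r$, and there are $\tau_k\to\infty$ such that
\begin{equation}\label{eq:steady}
\theta_{\tau_k}w\to w,\qquad\varphi^w_{\tau_k}\to r .
\end{equation}
Convergence of maps is always locally uniform. Limit retractions of this kind are a classical tool of topological dynamics and of holomorphic iteration; see \citet{A89}.

\begin{lemma}\label{lem:pair}
For every admissible $u$, there are a steady pair $(w,r)$, with $w$ in the hull of $u$, and times $\sigma_k\to\infty$ such that $\varphi^u_{\sigma_k}$ converges to a map $\psi$ with $r\circ\psi=\psi$.
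\end{lemma}

\begin{proof}
Let $\mathcal N$ be the space of nonexpansive maps of $\M$. Composition is continuous on $\mathcal N$. By \eqref{eq:cont},
\[
\Theta_\tau(v,g):=(\theta_\tau v,\varphi^v_\tau\circ g)
\]
is a continuous semiflow on $\cH\times\mathcal N$. The orbit of $(u,\id)$ is relatively compact by the Arzel\`a--Ascoli theorem. Choose $(w,\psi)$ in a minimal subset of its $\omega$-limit set. Then $\psi$ is a limit of maps $\varphi^u_{\sigma_k}$, and $(w,\psi)$ lies in its own $\omega$-limit set. Solutions from $\psi(\M)$ under $w$ are bounded, so $w$ is admissible.

Let $\Lambda$ be the $\omega$-limit set of $(w,\id)$, which is compact, and put
\[
\mathcal G:=\{g\mid(w,g)\in\Lambda,\ g\circ\psi=\psi\}.
\]
This set is compact. It is nonempty: take a convergent subsequence of $\varphi^w_\tau$ along return times of $(w,\psi)$. If $g,g'\in\mathcal G$ and $\Theta_{t_k}(w,\id)\to(w,g')$, then $\Theta_{t_k}(w,g)\to(w,g'\circ g)$. Since $\Lambda$ is closed and forward invariant, $g'\circ g\in\mathcal G$. Every nonempty compact Hausdorff topological semigroup contains an idempotent \citep{N52}. Take $r$ to be one.
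\end{proof}

The next lemma adapts two known arguments: nonexpansive retracts are metrically convex \citep{B73}, and convex sets are submanifolds, possibly with boundary \citep{CG72}. Analyticity excludes the boundary. This is its only role in the paper.

\begin{lemma}\label{lem:manifold}
Let $(w,r)$ be a steady pair and $\cC:=r(\M)$. Each $\varphi^w_t$ is isometric on $\cC$. The set $\cC$ is a closed connected $C^1$ submanifold, and $\cC=\exp_p(T_p\cC)$ for every $p\in\cC$. Every isometric map from $\cC$ to itself is onto.
\end{lemma}

\begin{proof}
The set $\cC$ is connected, and it is closed because it is the fixed point set of $r$. For $p,q\in\cC$, the function $t\mapsto d(\varphi^w_t(p),\varphi^w_t(q))$ is nonincreasing and tends to its initial value along $\tau_k$. So it is constant.

Let $p\ne q$ in $\cC$, and let $\eta:[0,1]\to\M$ be a minimizing geodesic from $p$ to $q$. The curve $r\circ\eta$ has the same endpoints and Lipschitz constant $d(p,q)$. It is therefore a minimizing geodesic contained in $\cC$. Let $\gamma:\R\to\M$ be its geodesic extension. We claim that $\gamma(\R)\subseteq\cC$.

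Since $\varphi^w_t$ is isometric on $\cC$, the analytic curve $\varphi^w_t\circ\gamma$ agrees on $[0,1]$ with a geodesic of speed $d(p,q)$. By the identity theorem it agrees with that geodesic on $\R$. For $t=\tau_k$, the initial velocities of these geodesics stay in a compact subset of $T\M$. Hence their pointwise limit $r\circ\gamma$ is a geodesic. It equals $\gamma$ on $[0,1]$, and so on $\R$. This proves the claim.

Define
\[
V_p:=\{v\in T_p\M\mid\exp_p(sv)\in\cC\text{ for all }s\in\R\}.
\]
This set is closed and invariant under multiplication by real numbers. By the claim, $\cC=\exp_p(V_p)$, and $\exp_p^{-1}(q)\in V_p$ for all $q\in\cC$ near $p$. Take $v,v'\in V_p$. Let $q_\varepsilon$ be the midpoint of a minimizing geodesic in $\cC$ from $\exp_p(\varepsilon v)$ to $\exp_p(\varepsilon v')$. In a chart centered at $p$, a geodesic of speed $O(\varepsilon)$ has acceleration $O(\varepsilon^2)$. Hence $q_\varepsilon=\varepsilon(v+v')/2+O(\varepsilon^2)$, and
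\[
\tfrac12(v+v')=\lim_{\varepsilon\to0}\varepsilon^{-1}\exp_p^{-1}(q_\varepsilon)\in V_p .
\]
So $V_p$ is a linear subspace, and $\exp_p^{-1}$ is a submanifold chart for $\cC$ near $p$, with $T_p\cC=V_p$. The dimension is constant because $\cC$ is connected.

Finally, the image of an isometric map $\cC\to\cC$ is open by invariance of domain. It is also complete, hence closed. So it equals $\cC$.
\end{proof}

The next proof uses the perturbation argument of \citet{M62}.

\begin{lemma}\label{lem:L}
Let $(w,r)$ be a steady pair and $\cC=r(\M)$. Fix $z\in\cC$, and put $\pi(p):=y^w_p-y^w_z$ for $p\in\cC$. For $v\in T_z\cC$, the function $\pi(\exp_zv)$ is the output $\delta y$ of \eqref{eq:dsys} along the solution from $z$ under $w$, with $\delta x(0)=v$ and $\delta u=0$. Hence $\cL:=\pi(\cC)$ is a vector space of continuous functions, of dimension at most $\dim\cC$. Moreover,
\begin{equation}\label{eq:rec}
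\lim_{k\to\infty}a(\tau_k+t)=a(t)\qquad\text{for all }a\in\cL,\ t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma(s)=\exp_z(sv)$. Fix $s$, and take $\sigma>0$ so small that $\gamma$ minimizes on $[s-\sigma,s+\sigma]$. Put $p_0=\gamma(s)$, $p_\pm=\gamma(s\pm\sigma)$, and $\ell=d(p_0,p_\pm)$. The points $\varphi^w_T(p_\pm)$ are at distance $2\ell$. So the squared distances from any point to these two have sum at least $2\ell^2$. Apply this to $\varphi_T^{w+\varepsilon e}(p_0)$, where $e$ is any bounded input, and use \eqref{eq:inc} twice:
\[
0\le\varepsilon\int_0^T\bigl(2y^{w+\varepsilon e}_{p_0}-y^w_{p_-}-y^w_{p_+}\bigr)^Te\,dt .
\]
Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from both sides. Since $e$ and $T$ are arbitrary, $2y^w_{p_0}-y^w_{p_-}-y^w_{p_+}$ vanishes almost everywhere. By \eqref{eq:cont} it vanishes everywhere. Thus, for each $t$, the smooth function $s\mapsto y^w_{\gamma(s)}(t)$ has zero second derivative. Its increment over $[0,1]$ equals its derivative at $0$, which is the first assertion.

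For $a=\pi(p)$, the value $a(\tau_k+t)$ is the difference of the outputs at time $t$ from $\varphi^w_{\tau_k}(p)$ and $\varphi^w_{\tau_k}(z)$ under $\theta_{\tau_k}w$. So \eqref{eq:rec} follows from \eqref{eq:cont} and \eqref{eq:steady}.
\end{proof}

\subsection{A rigidity lemma}

The following lemma carries the structure found for one input over to all inputs.

\begin{lemma}\label{lem:rigid}
Let $\cC$ be a connected manifold, with a distance $d$ that induces its topology and whose closed balls are compact. Let $\Psi_\lambda:\cC\to\cC$ and $Y_\lambda:\cC\to\R$ be jointly continuous in $\lambda\in\R$ and in the point, with $\Psi_0=\id$ and $Y_0=0$. Suppose that
\begin{equation}\label{eq:rigid}
d(\Psi_\lambda(p),\Psi_\mu(q))^2\le d(p,q)^2+2(\lambda-\mu)\bigl(Y_\lambda(p)-Y_\mu(q)\bigr)
\end{equation}
for all $\lambda,\mu\in\R$ and $p,q\in\cC$. Then $\Psi_1=\id$.
\end{lemma}

\begin{proof}
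We may assume $n:=\dim\cC\ge1$. We first show that $\Psi_\lambda$ is onto for $\lambda\in[0,1]$. Fix $z\in\cC$ and put $c:=\max_{4\le\mu\le5}|Y_\mu(z)|$. Taking $(\mu,q)=(\lambda+4,z)$ in \eqref{eq:rigid} gives $Y_\lambda(p)\le\frac18d(p,z)^2+c$. Taking $(\mu,q)=(0,p)$ then gives
\[
d(\Psi_\lambda(p),p)^2\le2\lambda Y_\lambda(p)\le\tfrac14d(p,z)^2+2c .
\]
Hence $d(\Psi_\lambda(p),z)\ge\frac12d(p,z)-\sqrt{2c}$ for all $\lambda\in[0,1]$. So $\Psi_\lambda$ is properly homotopic to the identity. It therefore acts as the identity on the compactly supported cohomology group $H^n_c(\cC;\mathbb Z_2)\cong\mathbb Z_2$ \citep[Section~3.3]{H02}. A proper map has closed image. If $\Psi_\lambda$ missed a point, it would miss a ball. The generator can be represented with support in that ball, and would pull back to zero. Thus $\Psi_\lambda$ is onto.

Now fix $p\in\cC$ and an integer $N\ge1$, and put $\lambda_j:=1-j/N$. Let $p_0:=p$ and $p_{-1}:=\Psi_1(p)$. By surjectivity, choose $p_1,\dots,p_N$ successively so that
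\[
\Psi_{\lambda_j}(p_j)=p_{j-1},\qquad j=0,\dots,N .
\]
For $0\le j<N$, inequality \eqref{eq:rigid} at $(\lambda_j,p_j)$ and $(\lambda_{j+1},p_{j+1})$ reads
\[
d(p_{j-1},p_j)^2\le d(p_j,p_{j+1})^2+\frac2N\bigl(Y_{\lambda_j}(p_j)-Y_{\lambda_{j+1}}(p_{j+1})\bigr).
\]
Since $\lambda_N=0$, we have $p_N=p_{N-1}$ and $Y_{\lambda_N}=0$. Summing over $j$ gives
\[
d(\Psi_1(p),p)^2\le\frac2NY_1(p).
\]
Let $N\to\infty$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:pair} a steady pair exists. Let $(w,r)$ be any steady pair, and take $\cC$, $z$, $\pi$, $\cL$ from Lemmas~\ref{lem:manifold} and~\ref{lem:L}. Put $\nu:=\dim\cL$.

\smallskip
\emph{Step 1: perturbations of $w$ orthogonal to $\cL$.}
Fix $T>0$. The nonexpansive maps $\varphi^{\theta_Tw}_{\tau_k-T}$ send $\varphi^w_T(z)$ to $\varphi^w_{\tau_k}(z)$, which tends to $z$. So a subsequence converges to a map $g$, and $g\circ\varphi^w_T=r$. The map $R_T:=r\circ g:\M\to\cC$ is nonexpansive, and $R_T\circ\varphi^w_T=r$. Define
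\[
\cE_T:=\Bigl\{e\in L^\infty([0,T];\R^m)\Bigm|\int_0^Ta^Te\,dt=0\text{ for all }a\in\cL\Bigr\}.
\]
For $e\in\cE_T$ and $p\in\cC$, put
\[
\Psi_\lambda(p):=R_T\bigl(\varphi_T^{w+\lambda e}(p)\bigr),\qquad
Y_\lambda(p):=\int_0^T\bigl(y_p^{w+\lambda e}-y_z^w\bigr)^Te\,dt .
\]
These maps are continuous, $\Psi_0=\id$, and $Y_0=0$ because $e\in\cE_T$. Inequality \eqref{eq:rigid} follows from \eqref{eq:inc}, since $R_T$ is nonexpansive. Lemma~\ref{lem:rigid} gives
\begin{equation}\label{eq:left}
R_T\bigl(\varphi^{w+e}_T(p)\bigr)=p\qquad\text{for all }p\in\cC,\ e\in\cE_T .
\end{equation}
Hence $\varphi_T^{w+e}$ is isometric on $\cC$. Distances between solutions do not increase, so the same holds for $\varphi_t^{w+e}$ with $t\le T$.

Let also $e'\in\cE_T$ and $q\in\cC$. By \eqref{eq:left}, the points $\varphi_T^{w+e+\varepsilon e'}(p)$ and $\varphi_T^{w+e}(q)$ are at distance at least $d(p,q)$. Then \eqref{eq:inc} gives
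\[
0\le\varepsilon\int_0^T\bigl(y_p^{w+e+\varepsilon e'}-y_q^{w+e}\bigr)^Te'\,dt .
\]
Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from both sides. We find that $y_p^{w+e}-y_q^{w+e}$ is orthogonal to $\cE_T$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. So $y_p^{w+e}-y_q^{w+e}$ agrees almost everywhere on $[0,T]$ with an element of $\cL$.

\smallskip
\emph{Step 2: arbitrary inputs.}
Fix an input $u$ and $T_0>0$. By \eqref{eq:rec}, an element of $\cL$ that vanishes on $[T_0,\infty)$ is zero. Since $\cL$ has finite dimension, there is $T>T_0$ such that $\int_{T_0}^Ta^Tb\,dt$ is an inner product on $\cL$. Choose $b\in\cL$ with
\[
\int_{T_0}^Ta^Tb\,dt=-\int_0^{T_0}a^T(u-w)\,dt\qquad\text{for all }a\in\cL .
\]
The function $e$ equal to $u-w$ on $[0,T_0]$ and to $b$ on $(T_0,T]$ belongs to $\cE_T$. By Step~1 and causality, \eqref{eq:iso} holds for $t\le T_0$. Also, for $p,q\in\cC$, the difference $y^u_p-y^u_q$ agrees almost everywhere on $[0,T_0]$ with an element of $\cL$. For large $T_0$, restriction to $[0,T_0]$ is injective on $\cL$, so this element does not depend on $T_0$. We have proved \eqref{eq:iso}, and that
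\begin{equation}\label{eq:inL}
y^u_p-y^u_q\text{ agrees almost everywhere with an element of }\cL
\end{equation}
for every input $u$ and all $p,q\in\cC$.

\smallskip
\emph{Step 3: the linear system.}
Fix $\tau>0$. Let $\tilde w(t)=w(t)$ for $t<\tau$, and $\tilde w(t)=w(t-\tau)$ for $t\ge\tau$. By \eqref{eq:iso} for $\tilde w$, each map $\varphi^w_{\tau_k}\circ\varphi^w_\tau$ is isometric on $\cC$. So is their limit $r\circ\varphi^w_\tau$, which therefore maps $\cC$ onto $\cC$ by Lemma~\ref{lem:manifold}.

Given $a=\pi(p)\in\cL$, choose $p',z'\in\cC$ that this map sends to $p,z$. By \eqref{eq:inL} for $\tilde w$, there is $a'\in\cL$ such that
\[
a'(\tau+t)=y^w_{\varphi^w_\tau(p')}(t)-y^w_{\varphi^w_\tau(z')}(t)
\]
for almost all $t\ge0$, hence for all $t\ge0$ by continuity. Replace $t$ by $\tau_k+t$ and let $k\to\infty$. By \eqref{eq:rec}, the left side tends to $a'(\tau+t)$. By \eqref{eq:cont} and \eqref{eq:steady}, the right side tends to $y^w_p(t)-y^w_z(t)=a(t)$. Thus $\cL\subseteq\theta_\tau\cL$. Since $\dim\theta_\tau\cL\le\dim\cL$, the two spaces are equal.

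The shifts therefore form a continuous semigroup of linear maps on the finite-dimensional space $\cL$. Write $\theta_\tau=e^{\Omega\tau}$. By \eqref{eq:rec}, $e^{\Omega\tau_k}\to I$ with $\tau_k\to\infty$. Hence $\Omega$ has purely imaginary eigenvalues and no nontrivial Jordan block. Identify $\cL$ with $\R^\nu$ through a basis in which $\Omega$ is skew-symmetric. With $Ha:=a(0)$ we get $a(t)=He^{\Omega t}a$. In particular, $(H,\Omega)$ is observable, and \eqref{eq:lin} holds for $u=w$.

\smallskip
\emph{Step 4: independence of the input.}
Let $u$ be any input and $p,q\in\cC$. Let $u_j$ equal $w$ on $[0,1/j)$ and $u$ afterwards. By \eqref{eq:inL}, $y_p^{u_j}-y_q^{u_j}$ agrees almost everywhere with an element of $\cL$. That element equals $\pi(p)-\pi(q)$ on $[0,1/j)$, hence everywhere, since elements of $\cL$ are trigonometric polynomials. Letting $j\to\infty$ gives \eqref{eq:lin} for almost every $t$.

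To obtain \eqref{eq:lin} at a given time $t$, replace $u$ after $t$ by the constant $u(t)$. This does not change the outputs at $t$, and it makes both sides right-continuous there. Part (a) is proved.

\smallskip
\emph{Step 5: convergence.}
Let $u$ be admissible. Lemma~\ref{lem:pair} provides a steady pair $(w',r')$ and a limit $\psi=\lim\varphi^u_{\sigma_k}$ with $\psi(\M)\subseteq\cC':=r'(\M)$. Steps~1 and~2 apply to every steady pair, so \eqref{eq:iso} holds on both $\cC$ and $\cC'$, for all inputs. Passing to the limit, the maps $\psi:\cC\to\cC'$ and $r:\cC'\to\cC$ are isometric. By Lemma~\ref{lem:manifold}, $\psi\circ r$ maps $\cC'$ onto $\cC'$. Hence $\psi(\cC)=\cC'$.

For every $x\in\M$ there is thus $p\in\cC$ with $\psi(p)=\psi(x)$. The nonincreasing function $d(\varphi^u_t(x),\varphi^u_t(p))$ tends to zero along $\sigma_k$, so it tends to zero. The point $p=:\rho_u(x)$ is unique by \eqref{eq:iso}. Finally, the input and the solutions are bounded, and $h$ is uniformly continuous on compact sets. So \eqref{eq:asym} follows from \eqref{eq:lin}.
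\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
(i) Suppose that $\Sigma$ is output forgetting under some input. By \eqref{eq:lin} and the surjectivity of $\pi$, every trigonometric polynomial $He^{\Omega t}\xi$ tends to zero, and so vanishes. Observability gives $\nu=0$. If $\nu=0$, then \eqref{eq:asym} gives output forgetting under every admissible input. The remaining implication holds because an admissible input exists.

(ii) The argument is the same, using \eqref{eq:iso} and Theorem~\ref{thm:main}(b).

(iii) Lemma~\ref{lem:pair}, applied to the constant input $u^*$, gives a steady pair with $w=u^*$ and $r(x^*)=x^*$. Carry out the proof of Theorem~\ref{thm:main} with this pair and with $z=x^*$. By Lemma~\ref{lem:L}, the elements of $\cL$ are free output responses of the linearization. If these tend to zero, then $\nu=0$. Next, by \eqref{eq:iso}, solutions from $\cC$ stay at a constant distance from $x^*$. If $x^*$ is locally attractive, it is therefore isolated in the connected set $\cC$, so $\cC=\{x^*\}$. Conversely, state forgetting under $u^*$ makes $x^*$ globally attractive.

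(iv) The map $P:=\varphi^u_T$ has bounded orbits, so it has a compact minimal set. For $x$ in that set, $P^{j_k}(x)\to x$ for some $j_k\to\infty$. The function
\[
a(t):=y^u_x(t+T)-y^u_x(t)=y^u_{P(x)}(t)-y^u_x(t)
\]
then satisfies $a(j_kT+t)\to a(t)$. Output forgetting gives $a=0$. So $y_x^u$ is $T$-periodic, and all outputs converge to it. State forgetting gives $d(P(x),x)=\lim_kd(P^{j_k+1}(x),P^{j_k}(x))=0$. So the solution from $x$ is $T$-periodic, and all solutions converge to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Since $y_1$ depends only on $x_1$, the loop equations determine $u_2$, $y_2$, and $u_1$ in turn, as analytic functions of the states and of $v$. The storage $S_1+S_2$ defines the product Riemannian metric, which is analytic and complete. By \eqref{eq:loop},
\[
\dot S_1+\dot S_2\le\delta y_1^T\delta v_1+\delta y_2^T\delta v_2 .
\]
So the loop satisfies Assumptions~\ref{as:1}--\ref{as:3}.

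Let $(a_1,a_2)\in\cL$. By \eqref{eq:lin}, there are states $p=(p_1,p_2)$ and $q=(q_1,q_2)$ whose closed-loop outputs differ by $(a_1,a_2)$ for every $v$. Take arbitrary inputs $u_1,u_2$, and let $y_i$ be the output of $\Sigma_i$ from $q_i$ under $u_i$. Put $v_1:=u_1+y_2$ and $v_2:=u_2-y_1$. By uniqueness, the closed-loop solution from $q$ has internal inputs $(u_1,u_2)$. The solution from $p$ has outputs $(y_1+a_1,y_2+a_2)$, and hence internal inputs $(u_1-a_2,u_2+a_1)$. Since $u_1$ and $u_2$ are arbitrary, $(-a_2,a_1)\in\cB(\Sigma_1)$ and $(a_1,a_2)\in\cB(\Sigma_2)$.

Conversely, suppose that these two memberships hold, with associated states $p_i,q_i$. Take an admissible $v$, and let $(u_1,u_2)$ and $(y_1,y_2)$ be the internal inputs and the outputs of the loop from $q$. From $p$, the inputs $(u_1-a_2,u_2+a_1)$ produce the outputs $(y_1+a_1,y_2+a_2)$. These signals satisfy \eqref{eq:loop} with the same $v$. By \eqref{eq:asym}, the trigonometric polynomial $(a_1,a_2)$ is asymptotic to an element of $\cL$, and therefore equals it. This proves \eqref{eq:Lloop}. The last assertion follows from Theorem~\ref{thm:filter}(i).
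\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abate(1989)]{A89}
M.~Abate. \emph{Iteration Theory of Holomorphic Maps on Taut Manifolds}. Mediterranean Press, 1989.

\bibitem[Bao et~al.(2000)]{BCS00}
D.~Bao, S.-S.~Chern, and Z.~Shen. \emph{An Introduction to Riemann--Finsler Geometry}. Springer, 2000.

\bibitem[Bruck(1973)]{B73}
R.~E.~Bruck. Properties of fixed-point sets of nonexpansive mappings in Banach spaces. \emph{Trans. Amer. Math. Soc.}, 179:251--262, 1973.

\bibitem[Cheeger and Gromoll(1972)]{CG72}
J.~Cheeger and D.~Gromoll. On the structure of complete manifolds of nonnegative curvature. \emph{Ann. of Math.}, 96:413--443, 1972.

\bibitem[Coogan(2019)]{C19}
S.~Coogan. A contractive approach to separable Lyapunov functions for monotone systems. \emph{Automatica}, 106, 2019. arXiv:1704.04218.

\bibitem[Dafermos and Slemrod(1973)]{DS73}
C.~M.~Dafermos and M.~Slemrod. Asymptotic behavior of nonlinear contraction semigroups. \emph{J. Funct. Anal.}, 13:97--106, 1973.

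\bibitem[Duvall and Sontag(2023)]{DS23}
A.~Duvall and E.~D.~Sontag. Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs. arXiv:2310.03241, 2023.

\bibitem[Duvall and Sontag(2024)]{DS24}
A.~Duvall and E.~D.~Sontag. A remark on omega limit sets for non-expansive dynamics. arXiv:2404.02352, 2024.

\bibitem[Forni and Sepulchre(2013)]{FS13}
F.~Forni and R.~Sepulchre. On differentially dissipative dynamical systems. arXiv:1305.3456, 2013.

\bibitem[Forni and Sepulchre(2014)]{FS14}
F.~Forni and R.~Sepulchre. A differential Lyapunov framework for contraction analysis. \emph{IEEE Trans. Automat. Control}, 59(3):614--628, 2014.

\bibitem[Forni et~al.(2013)]{FSS13}
F.~Forni, R.~Sepulchre, and A.~J.~van der Schaft. On differential passivity of physical systems. In \emph{52nd IEEE Conference on Decision and Control}, 2013. arXiv:1309.2558.

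\bibitem[Guiver(2024)]{G24}
C.~Guiver. Passivity theorems for input-to-state stability of forced Lur'e inclusions and equations, and consequent entrainment-type properties. arXiv:2406.15099, 2024.

\bibitem[Haraux and \^Otani(1990)]{HO90}
A.~Haraux and M.~\^Otani. Quasi-periodicity of bounded solutions to some periodic evolution equations. \emph{J. Math. Soc. Japan}, 42, 1990.

\bibitem[Hatcher(2002)]{H02}
A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem[Jafarpour et~al.(2022)]{JCB22}
S.~Jafarpour, P.~Cisneros-Velarde, and F.~Bullo. Weak and semi-contraction for network systems and diffusively coupled oscillators. \emph{IEEE Trans. Automat. Control}, 67, 2022.

\bibitem[Kawano and Besselink(2024)]{KB24}
Y.~Kawano and B.~Besselink. Incremental versus differential approaches to exponential stability and passivity. \emph{IEEE Trans. Automat. Control}, 69, 2024.

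\bibitem[Lohmiller and Slotine(1998)]{LS98}
W.~Lohmiller and J.-J.~E.~Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34(6):683--696, 1998.

\bibitem[Minty(1962)]{M62}
G.~J.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem[Numakura(1952)]{N52}
K.~Numakura. On bicompact semigroups. \emph{Math. J. Okayama Univ.}, 1:99--108, 1952.

\bibitem[Sepulchre et~al.(2022)]{SCF22}
R.~Sepulchre, T.~Chaffey, and F.~Forni. On the incremental form of dissipativity. arXiv:2208.04879, 2022.

\bibitem[van der Schaft(2013)]{vdS13}
A.~J.~van der Schaft. On differential passivity. \emph{IFAC Proceedings Volumes}, 46(23):21--25, 2013.

\bibitem[Verhoek et~al.(2023)]{VKHT23}
C.~Verhoek, P.~J.~W.~Koelewijn, S.~Haesaert, and R.~T\'oth. Convex incremental dissipativity analysis of nonlinear systems. \emph{Automatica}, 150, 2023. arXiv:2006.14201.

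\bibitem[Willems(1972)]{W72}
J.~C.~Willems. Dissipative dynamical systems, Part I: General theory. \emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.

\end{thebibliography}

\end{document}
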